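# Dimensionality Reduction for the Gaussian Kernel Distance between Measures: $k$ Atoms Cost a Factor $k^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the ambient dimension of a family of probability measures can be reduced when their Gaussian kernel distances, recomputed in the target space, must be preserved up to a factor $1\pm\varepsilon$. For $N$ measures with at most $k$ atoms each, a Gaussian random projection to $O(k^2\log N/\varepsilon^2)$ dimensions suffices. For small $\varepsilon$ and $N\ge(k/\varepsilon)^{10}$, this is optimal among all maps of the ambient space, including nonlinear and data-dependent ones. The upper bound comes from a concentration inequality in which only one of the two measures needs to have $k$ atoms. As a consequence, for any underlying measure, a linear projection to $O(\log n/\varepsilon^2)$ dimensions preserves the persistent homology of the kernel power distance on $n$ points up to a factor $(1-\varepsilon)^{-1/2}$.

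**Keywords and phrases** Kernel Distance, Maximum Mean Discrepancy, Persistent Homology, Dimension Reduction, Johnson-Lindenstrauss

## 1 Introduction

Two standard ways of making persistent homology robust to outliers replace single data points by measures. The $k$-distance [5] averages over $k$-subsets of the data. The kernel distance $D_K$, also called the maximum mean discrepancy, is a metric on probability measures, and Phillips, Wang and Zheng [21] weight each data point by its kernel distance to the whole data set. In high dimension, one would like to apply a Johnson-Lindenstrauss (JL) projection [12] first, as Sheehy [23] and Lotz [17] did for the ordinary distance function.

Arya, Boissonnat and Dutta [1] studied both constructions under such projections. For the $k$-distance, passing from points to $k$-subsets cost them a factor $k$ in the target dimension, which they removed under a rank condition. With Lotz [2], they later removed it in general, because the relevant quantity between two $k$-subsets is an average of squared distances between points.

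The kernel distance between two measures is also a combination of squared kernel distances between points, but its coefficients have both signs. For example, let $\mu$ be uniform on $\{-h,0,h\}$, with $h\ll\varepsilon$. Its squared kernel distance to the middle point has order $h^4$. Moving that point to $\varepsilon h$ changes the pairwise distances by factors $1\pm\varepsilon$, and raises the squared kernel distance to order $\varepsilon^2h^2$. In particular, the bound on the weights in [1, Corollary 21], deduced there by adding pairwise inequalities, needs a different argument. This raises a question: *does a random projection preserve the kernel distance between measures with $k$ atoms, and what is the price in $k$?*

Earlier work on this distance mainly uses nonlinear feature maps. Random Fourier features [22] give additive error between measures [13], and relative error between single points [6, 8]; see [10] for manifolds. Boissonnat and Dutta [3] used them to obtain a factor $1+\varepsilon$ for the kernel power distance of an empirical measure. For point sets, the closest result we know is the sketch of Phillips and Tai [20]. It has relative error plus an additive term, and its running time depends on the radius of the data. These methods turn a measure into a vector. A projection instead produces a measure in a smaller space, on which the same kernel constructions can be carried out.

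**Our contribution:** We show that the price is a factor $k^2$. The upper bound has no additive error and does not depend on the diameter, the bandwidth or the masses of the atoms. It holds even when one of the two measures is arbitrary. When the number of measures is polynomially large in $k/\varepsilon$, we prove a matching lower bound for all maps of the ambient space. Its source is a rigidity property: preserving $O(k^2)$ suitable kernel distances on a short segment with precision $\varepsilon$ forces the length of the segment to be preserved with precision $O(\varepsilon/k)$. The lower bound concerns purely relative error, and does not apply to vector sketches.

Section 2 collects background, and Section 3 derives the consequences for persistent homology. The concentration inequality is proved in Section 4 and the lower bound in Section 5. Section 6 lists open questions.

### 1.1 Results

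A probability measure is *$k$-atomic* if it is supported on at most $k$ points. We write $f\mu$ for the image of $\mu$ under a map $f$. The *Gaussian projection* is $f(x)=Gx/\sqrt d$, where $G$ is a $d\times D$ matrix of independent standard normal entries. The letters $c,C$ denote positive absolute constants, which may change from line to line.

► **Theorem 1.** *Let $\mu$ be any probability measure on $\mathbb R^D$, let $\nu$ be $k$-atomic, and let $f$ be the Gaussian projection to $\mathbb R^d$. For $0<\varepsilon<1$,*
$$\mathbb P\Big[\,\big|D_K^2(f\mu,f\nu)-D_K^2(\mu,\nu)\big|>\varepsilon D_K^2(\mu,\nu)\Big]\le 8e^{-c\varepsilon^2d/k^2}.$$

This gives a JL lemma for measures.

► **Theorem 2.** *Let $\mu_1,\dots,\mu_N$ be $k$-atomic, with $N\ge2$, and let $0<\varepsilon,\beta<1$. If $d\ge Ck^2\varepsilon^{-2}\log(N/\beta)$, then with probability at least $1-\beta$ the Gaussian projection satisfies*
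$$(1-\varepsilon)D_K^2(\mu_i,\mu_j)\le D_K^2(f\mu_i,f\mu_j)\le(1+\varepsilon)D_K^2(\mu_i,\mu_j)\quad\text{for all }i,j.\tag{1}$$

The next theorem gives the matching lower bound.

► **Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $k\ge1$, $0<\varepsilon\le\varepsilon_0$ and $N\ge(k/\varepsilon)^{10}$. There is a family of at most $N$ $k$-atomic measures in some $\mathbb R^D$ such that every map $f:\mathbb R^D\to\mathbb R^d$ satisfying (1) has*
$$d\ge c\,k^2\varepsilon^{-2}\log N.$$

For a data set whose elements are measures, we obtain the following.

► **Corollary 4.** *Under (1), the squared radius of every simplex in the Čech filtration of $\{\mu_1,\dots,\mu_N\}$ is preserved up to a factor $1\pm\varepsilon$, and the persistence modules are multiplicatively $(1-\varepsilon)^{-1/2}$-interleaved. In the range of Theorem 3, the order $k^2\varepsilon^{-2}\log N$ is optimal for preserving these radii.*

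Finally, for the Gaussian projection we remove the constant factors from [1, Theorem 7 and Corollary 8], and allow any underlying measure.

► **Theorem 5.** *Let $P\subset\mathbb R^D$ have $n\ge2$ points, let $\mu$ be any probability measure, and let $0<\varepsilon,\beta<1$. If $d\ge C\varepsilon^{-2}\log(n/\beta)$, then with probability at least $1-\beta$ the Gaussian projection satisfies*
$$(1-\varepsilon)\,\mathrm{rad}_\mu^2(\sigma)\le\mathrm{rad}_{f\mu}^2(f(\sigma))\le(1+\varepsilon)\,\mathrm{rad}_\mu^2(\sigma)$$
*for every nonempty $\sigma\subseteq P$. Here $\mathrm{rad}_\mu$ is the radius under the kernel power distance. The corresponding persistence modules are multiplicatively $(1-\varepsilon)^{-1/2}$-interleaved.*

## 2 Background

### 2.1 Kernel Distance

After rescaling, the Gaussian kernel is $K(x,x')=e^{-|x-x'|^2/2}$. It is the inner product of the feature vectors
$$\varphi(x)=e^{-|x|^2/2}\bigoplus_{j\ge0}\frac{x^{\otimes j}}{\sqrt{j!}}.$$
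We call the $j$-th summand the component of *order* $j$. For a finite signed measure $\alpha$, put $\hat\alpha(\omega)=\int e^{i\omega\cdot x}d\alpha(x)$ and
$$\|\alpha\|_K^2=\iint K\,d\alpha\,d\alpha=\Big|\int\varphi\,d\alpha\Big|^2=\mathbb E\,|\hat\alpha(\omega)|^2,\qquad\omega\sim\mathcal N(0,I).$$
The *kernel distance* is $D_K(\mu,\nu)=\|\mu-\nu\|_K$. We identify points with Dirac masses, so $D_K^2(x,x')=2(1-e^{-|x-x'|^2/2})$.

### 2.2 Random Projections

We use three known results. Norms $\|F\|_p$ of functions on $\mathbb R^D$ refer to the standard Gaussian measure.

► **Lemma 6** (Larsen and Nelson [16]). *For $n\ge2$ and $n^{-0.4999}<\varepsilon<1$, there is a set of $n$ points in $\mathbb R^n$ such that every map to $\mathbb R^d$ preserving their squared distances up to $1\pm\varepsilon$ has $d\ge c\varepsilon^{-2}\log(\varepsilon^2n)$.*

► **Lemma 7** (Chen, Dafnis and Paouris [7, Theorem 1]). *Let $X_1,\dots,X_p$ be jointly Gaussian standard vectors in $\mathbb R^D$ with $\mathrm{Cov}(X_i,X_j)=\Sigma_{ij}I$. If $\Sigma\preceq qI$, then $\mathbb E\prod_i|F(X_i)|\le\|F\|_q^p$ for every measurable $F$.*

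► **Lemma 8** (see [25, Theorem 5.58]). *Let $\Sigma$ be the Gram matrix of $p\le d$ independent uniform unit vectors in $\mathbb R^d$. For $t\ge0$, with probability at least $1-2e^{-t}$,*
$$\|\Sigma-I\|_{\rm op}\le C\Big(\sqrt{(p+t)/d}+(p+t)/d\Big).$$

We also use the noise operator $T_\rho F(x)=\mathbb EF(\rho x+\sqrt{1-\rho^2}\,Z)$, where $Z$ is standard Gaussian. It multiplies the Hermite component of degree $j$ by $\rho^j$. Hypercontractivity [19] states that $\|T_\rho F\|_2\le\|F\|_{1+\rho^2}$.

### 2.3 Persistent Homology

The Čech complex at scale $t$ consists of the simplices of radius at most $t$. For a set $\sigma$ of measures, the radius is that of the smallest ball in feature space containing the vectors $\int\varphi\,d\mu_i$. By the minimax theorem,
$$\mathrm{rad}^2(\sigma)=\max_\lambda\ \frac12\sum_{i,j\in\sigma}\lambda_i\lambda_jD_K^2(\mu_i,\mu_j),\tag{2}$$
where $\lambda$ ranges over probability vectors (compare [17, 2]).

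The *kernel power distance* [21] of $P$ and $\mu$ is the square root of $\min_{p\in P}\big(D_K^2(x,p)+D_K^2(\mu,p)\big)$. Its sublevel sets are unions of Euclidean balls. Their nerves form the Čech filtration with radii
$$\mathrm{rad}_\mu^2(\sigma)=\min_{x\in\mathbb R^D}\max_{p\in\sigma}\big(D_K^2(x,p)+D_K^2(\mu,p)\big).$$

If all squared radii are preserved up to $1\pm\varepsilon$, each filtration at scale $t$ is contained in the other at scale $(1-\varepsilon)^{-1/2}t$. These inclusions interleave the persistence modules.

## 3 Application to Persistent Homology

In this section we assume Theorems 1 and 3 and deduce the other results.

**Proof of Theorem 2 and Corollary 4.** Theorem 2 follows from Theorem 1 by a union bound over pairs. The coefficients in (2) are nonnegative, so (1) preserves all squared radii. Conversely, the radius of an edge is half its length. Preserving the radii therefore implies (1), and Theorem 3 applies. ◀

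For the power distance we use Kirszbraun's theorem [14], as was done for clustering in [18]. It says that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

**Proof of Theorem 5.** Apply the usual JL lemma to $P$, and Theorem 1 with $k=1$ to the $n$ pairs $(\mu,p)$. With probability at least $1-\beta$, the squared Euclidean distances in $P$ and the weights $D_K^2(\mu,p)$ are all preserved up to $1\pm\varepsilon$.

Let $x$ attain $\mathrm{rad}_\mu(\sigma)$. Extending $f|_P$ gives a point $x'\in\mathbb R^d$ with $|x'-f(p)|^2\le(1+\varepsilon)|x-p|^2$ for all $p\in P$. The function $t\mapsto2(1-e^{-t/2})$ is increasing, concave and zero at $0$. Hence $D_K^2(x',f(p))\le(1+\varepsilon)D_K^2(x,p)$. Adding the weights gives the upper bound. The same argument for the inverse of $f|_P$, with constant $(1-\varepsilon)^{-1}$, gives the lower bound. ◀

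## 4 Tail Bounds for the Kernel Distance

Let $\mu\ne\nu$ be as in Theorem 1; the case $\mu=\nu$ is trivial. Put $\alpha=\mu-\nu$ and $m=\|\alpha\|_K>0$. Projecting $\alpha$ amounts to restricting $\hat\alpha$ to a random subspace. We first show that $\hat\alpha$ cannot concentrate on a very small set, and that $m$ is stable under dilations. We then show that a random subspace samples such a function accurately.

Let $V$ be the linear span of the atoms of $\nu$, and let $r=\dim V\le k$. Write $x=(u,y)$ and $\omega=(\xi,\zeta)$ in $V\oplus V^\perp$. Thus $\alpha=\mu$ away from $\{y=0\}$.

### 4.1 Limits on Cancellation

The first lemma uses a comparison of trace and Hilbert-Schmidt norms that is familiar for low-rank quantum states [9].

► **Lemma 9.** *We have $|\hat\alpha(\omega)|\le2\sqrt k\,m\,e^{|\omega|^2/4}$ for all $\omega$, and*
$$\tau:=\int\min(1,|y|^2)\,d\mu\le3\sqrt k\,m.$$

**Proof.** Let $\psi_x(t)=\pi^{-D/4}e^{-|t-x|^2/2}\in L^2(\mathbb R^D)$, so that $\langle\psi_x,\psi_{x'}\rangle=e^{-|x-x'|^2/4}$. The operator $\Delta=\int\psi_x\otimes\psi_x\,d\alpha(x)$ has trace $0$ and Hilbert-Schmidt norm $m$. It is a positive operator minus one of rank at most $k$, so it has at most $k$ negative eigenvalues. Their absolute values sum to at most $\sqrt k\,m$. Hence the trace norm of $\Delta$ is at most $2\sqrt k\,m$.

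Let $U$ be the unitary operator of multiplication by $e^{i\omega\cdot t}$. Then $\mathrm{tr}(U\Delta)=\hat\alpha(\omega)e^{-|\omega|^2/4}$, which proves the first claim.

Let $\Pi$ be the orthogonal projection onto the span of the $\psi_x$ with $x$ an atom of $\nu$, and put $h(x)=\|\Pi\psi_x\|^2$. Then $h=1$ at these atoms, and $h(u,y)=e^{-|y|^2/2}h(u,0)\le e^{-|y|^2/2}$. Therefore
$$\int(1-e^{-|y|^2/2})\,d\mu\le\int(1-h)\,d\mu=-\mathrm{tr}(\Pi\Delta)\le\sqrt k\,m.$$
The integrand on the left is at least $\frac13\min(1,|y|^2)$. ◀

Next we need an extrapolation inequality of Turán type [24]. Related bounds for sums of few exponentials appear in [11]. Here $\mu$ is arbitrary, and we exploit its positivity through a squared polynomial, as in the method of moments [26].

► **Lemma 10.** *For every $\omega$ and every integer $n\ge k$,*
$$|\hat\alpha(n\omega)|\le(2en/k)^{2k}\max_{1\le l\le k}|\hat\alpha(l\omega)|.$$

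**Proof.** Call the maximum $B$. It bounds $|\hat\alpha(l\omega)|$ for all $|l|\le k$. Put $z=e^{i\omega\cdot x}$. Let $w_1,\dots,w_{2k}$ list twice the values of $z$ at the $k$ atoms of $\nu$, repeating atoms if there are fewer than $k$. Set $p_j(z)=\prod_{i\le j}(z-w_i)$. Newton interpolation gives
$$z^{n+k}=\sum_{j<2k}c_jp_j(z)+c_{2k}(z)p_{2k}(z).$$
Each $c_j$, including $c_{2k}(z)$, is a complete homogeneous symmetric polynomial of degree $n+k-j$ in $j+1$ numbers of modulus one. So $|c_j|\le\binom{n+k}j$.

Multiply by $z^{-k}$ and integrate against $\alpha$. For $j<2k$, expanding $p_j$ gives $|\int z^{-k}p_j\,d\alpha|\le2^jB$. Since $p_{2k}$ vanishes on the support of $\nu$, the last term contributes at most
$$\binom{n+k}{2k}\int|p_{2k}|\,d\mu=\binom{n+k}{2k}\int|p_{2k}|\,d\alpha.$$
On the unit circle, $|p_{2k}|$ is a product of $k$ factors $(z-w)(z^{-1}-\bar w)$, so the last integral is at most $4^kB$. Altogether,
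$$|\hat\alpha(n\omega)|\le4^kB\sum_{j\le2k}\binom{n+k}j\le4^kB\Big(\frac{e(n+k)}{2k}\Big)^{2k}\le(2en/k)^{2k}B.\qquad◀$$

► **Lemma 11.** *The function $F=|\hat\alpha|^2/m^2$ satisfies $\|F\|_q\le e^{Ck(q-1)}$ for all $q\ge1$.*

**Proof.** Expand $e^{i\zeta\cdot y}$ to first order where $|y|\le1$. This gives
$$\hat\alpha(\xi,\zeta)=\hat\alpha(\xi,0)+i\zeta\cdot b(\xi)+R(\xi,\zeta),$$
where
$$b(\xi)=\int_{|y|\le1}ye^{i\xi\cdot u}d\mu,\qquad|R|\le\int_{y\ne0}\min(1,|y|^2)\Big(2+\frac{(\zeta\cdot y)^2}{|y|^2}\Big)d\mu.$$
Letting $\zeta$ range over unit vectors and using Lemma 9, we get $|b(\xi)|\le C\sqrt k\,m\,e^{|\xi|^2/4}$.

Let $p\ge2$ and $0<t\le p^{-1/2}$. Take $L^p$ norms in the decomposition of $\hat\alpha(t\xi,t\zeta)$, first in $\zeta$ and then in $\xi$. By Minkowski's inequality and the moments of a standard normal variable,
$$\|\hat\alpha(t\,\cdot)\|_p\le Cp\sqrt k\,m\,\big(\mathbb Ee^{|\xi|^2/4}\big)^{1/p}\le Cp\sqrt k\,2^{k/4}m.$$
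Lemma 10, applied at $\omega/n$ with $n=\lceil k\sqrt p\rceil$, now yields
$$\|\hat\alpha\|_p\le(4e\sqrt p)^{2k}\sum_{l=1}^k\|\hat\alpha(\tfrac ln\,\cdot)\|_p\le(Cp)^{2k}m.$$
Thus $\|F\|_q\le(Cq)^{4k}$, which proves the claim for $q\ge2$. For $1\le q\le2$, use $\|F\|_1=1$ and the interpolation bound $\|F\|_q\le\|F\|_2^{2(q-1)/q}$. ◀

► **Lemma 12.** *For $s>0$, let $M(s)=\mathbb E|\hat\alpha(\sqrt s\,\omega)|^2=\iint e^{-s|x-x'|^2/2}d\alpha\,d\alpha$. Then $|sM'(s)|\le CkM(s)$.*

**Proof.** Dilating $\mu$ and $\nu$ gives a pair of the same kind, so we may take $s=1$. Then $-2M'(1)=I_1+I_2$, where
$$I_1=\iint|u-u'|^2K\,d\alpha\,d\alpha,\qquad I_2=\iint|y-y'|^2K\,d\alpha\,d\alpha.$$

Since $|u-u'|^2K=\mathbb E[(r-|\xi|^2)e^{i\omega\cdot(x-x')}]$, we have $I_1=m^2\,\mathbb E[(r-|\xi|^2)F]$. By Hölder's inequality and Lemma 11,
$$\mathbb E[|\xi|^2F]\le\|F\|_{1+1/k}\,\big\||\xi|^2\big\|_{k+1}\le C(r+2k).$$
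Hence $|I_1|\le Ckm^2$.

For $I_2$, put $S=|y|^2+|y'|^2$, $a=y\cdot y'$ and $g(y)=e^{-|y|^2/2}(1,y)$. Then
$$|y-y'|^2e^{-|y-y'|^2/2}=S\,g(y)\cdot g(y')-2ae^{-S/2}+\rho(y,y'),\tag{3}$$
where $\rho=e^{-S/2}\big[S(e^a-1-a)-2a(e^a-1)\big]$. We claim that
$$|\rho|\le C\min(1,|y|^2)\min(1,|y'|^2).$$
If $|y|\le1$, then $|\rho|\le|y|^2|y'|^2(3+|y'|^2)e^{|y'|-|y'|^2/2}$, which suffices. The case $|y'|\le1$ is symmetric. In the remaining case, $\rho$ is bounded because all the other terms of (3) are.

Now set
$$A=\int g(y)\otimes\varphi(u)\,d\alpha,\qquad A'=\int|y|^2g(y)\otimes\varphi(u)\,d\mu.$$
The vector $g(y)$ consists of the first two components of $\varphi(y)$, and $\varphi(y)\otimes\varphi(u)$ is a feature map for $K$. So $|A|\le m$. Also $|A'|\le C\tau$.

Multiply (3) by $\varphi(u)\cdot\varphi(u')$ and integrate against $\alpha\otimes\alpha$. The first term gives $2A\cdot A'$. The second gives $-2$ times the squared norm of a component of $A$. The third is at most $C\tau^2$ in absolute value. By Lemma 9, $|I_2|\le C(m\tau+m^2+\tau^2)\le Ckm^2$. ◀

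### 4.2 Proof of Theorem 1

The next lemma is a Gaussian counterpart of the subspace sampling theorem of Klartag and Regev [15]. The use of hypercontractivity follows their work. We replace their martingale by a moment computation.

► **Lemma 13.** *Let $L\ge1$. Let $F\ge0$ be an even function with $\|F\|_1=1$ and $\|F\|_q\le e^{L(q-1)}$ for all $q\ge1$. Put $Y=\mathbb E_\theta F(G^\top\theta)$, where $\theta$ is uniform on the unit sphere of $\mathbb R^d$. For every even integer $p$ with $2\le p\le cd/L^2$,*
$$\big(\mathbb E_G|Y-1|^p\big)^{1/p}\le CL\sqrt{p/d}.$$

**Proof.** Take independent copies $\theta_1,\dots,\theta_p$ of $\theta$, with Gram matrix $I+W$. Put $\eta=\|W\|_{\rm op}$ and $X_i=G^\top\theta_i$. Then
$$\mathbb E_G(Y-1)^p=\mathbb E_{\theta_1,\dots,\theta_p}J,\qquad J=\mathbb E_G\prod_i(F(X_i)-1).$$
For fixed $\theta_i$, the $X_i$ are as in Lemma 7, with $\Sigma=I+W$. We claim that
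$$|J|\le(eL\eta\,e^{L\eta})^p.\tag{4}$$
If $\eta=0$, then $J=0$. If $L\eta>1$, Lemma 7 gives $|J|\le\|F-1\|_{1+\eta}^p\le(2e^{L\eta})^p$.

Suppose that $0<L\eta\le1$. The matrix $I+W/\eta$ has unit diagonal and lies between $0$ and $2I$. Let $X_i'$ be Gaussian vectors with this correlation matrix. The $X_i$ have the same joint law as $\sqrt\eta X_i'+\sqrt{1-\eta}\,Z_i$, with independent standard $Z_i$. Averaging over the $Z_i$ and applying Lemma 7 gives $|J|\le\|T_{\sqrt\eta}F-1\|_2^p$. Since $F$ is even, it has only even Hermite components $F_{2j}$. Therefore
$$\|T_{\sqrt\eta}F-1\|_2^2=\sum_{j\ge1}\eta^{2j}\|F_{2j}\|_2^2\le(L\eta)^2\|T_{1/\sqrt L}F\|_2^2\le(L\eta)^2\|F\|_{1+1/L}^2\le(eL\eta)^2.$$
This proves (4).

Put $\delta=L\sqrt{p/d}$. By Lemma 8, $L\eta\le C_1\delta(1+\Lambda/p)$ for a random variable $\Lambda\ge0$ with $\mathbb P[\Lambda>t]\le2e^{-t}$. Choose $c$ so that $C_1\delta\le1/4$. Then $e^{pL\eta}\le e^{(p+\Lambda)/4}$, and $(1+\Lambda/p)^p\le4^pe^{\Lambda/4}$. So (4) gives $\mathbb E|J|\le(C\delta)^p\,\mathbb Ee^{\Lambda/2}\le3(C\delta)^p$. ◀

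**Proof of Theorem 1.** Fix $L=Ck\ge1$, with $C$ at least the constants of Lemmas 11 and 12. Write a standard Gaussian vector of $\mathbb R^d$ as $\sqrt{ds}\,\theta$, where $s\sim\chi_d^2/d$ is independent of the direction $\theta$. Then
$$X:=\|f\alpha\|_K^2=\mathbb E_{s,\theta}\,|\hat\alpha(\sqrt s\,G^\top\theta)|^2=\mathbb E_s[M(s)Y_s].$$
Here $Y_s$ is the variable of Lemma 13 for $F_s=|\hat\alpha(\sqrt s\,\cdot)|^2/M(s)$. Each $F_s$ satisfies the hypotheses of that lemma, by Lemma 11 applied to the dilated measures.

Let $p$ be even, with $2\le p\le cd/L^2$. Taking $c$ small, we have $4L\le\sqrt d$. Lemma 12 gives $|M(s)/m^2-1|\le e^{L|\log s|}-1$. For $|\lambda|\le d/4$,
$$\mathbb Es^\lambda=(2/d)^\lambda\,\frac{\Gamma(d/2+\lambda)}{\Gamma(d/2)}\le e^{C(\lambda^2+|\lambda|)/d}.$$
Hence $\mathbb Ee^{\sqrt d\,|\log s|/4}\le C$. By convexity of the exponential, $\mathbb Ee^{L|\log s|}-1\le CL/\sqrt d$. Minkowski's inequality and Lemma 13 now give
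$$\big(\mathbb E_G|X-m^2|^p\big)^{1/p}\le\mathbb E|M(s)-m^2|+CL\sqrt{p/d}\;\mathbb EM(s)\le Ck\sqrt{p/d}\;m^2.\tag{5}$$

Let $p$ be the largest even integer not exceeding $c'\varepsilon^2d/k^2$, for a small constant $c'$. If $p=0$, the claimed bound exceeds $1$. Otherwise, Markov's inequality and (5) bound the probability by $e^{-p}\le8e^{-c'\varepsilon^2d/k^2}$. ◀

**Other kernels.** Inequality (5) holds at every bandwidth, and Minkowski's inequality allows us to integrate it over bandwidths. Theorems 1 and 2 therefore hold for all scale mixtures of Gaussian kernels, including the Laplace and Matérn kernels.

**Is the assumption on $\nu$ needed?** It is, even if a small additive error is allowed. Let $v=2\ln2/D$, and take
$$\mu=\mathcal N(0,vI),\qquad\nu=\tfrac13\delta_0+\tfrac23\mathcal N(0,2vI).$$
Then $\hat\alpha(\omega)=H(|\omega|^2/D)$, where $H(s)=\frac23(1-2^{-s})(2^{-s}-\frac12)$ has a simple zero at $s=1$. Fix $d$ and let $D\to\infty$. Then $D_K(\mu,\nu)\to0$. However, $GG^\top/D\to I$ in probability, so $D_K^2(f\mu,f\nu)\to\mathbb EH(\chi_d^2/d)^2\ge c/d$. For two arbitrary measures, the Gaussian projection thus needs $d\ge c/\delta^2$ to achieve additive error $\delta$ in $D_K$, whatever fixed multiplicative error is also allowed.

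## 5 Lower Bound for Arbitrary Maps

For linear maps, the origin of the factor $k^2$ is easy to see. The Chebyshev polynomial of degree $k$ takes each of the values $\pm\frac12$ at $k$ real points, and these two sets have the same moments of order less than $k$. Placed along a short vector $v$, they have squared kernel distance asymptotically proportional to $|v|^{2k}$. A linear map must therefore preserve $|v|$ with precision $O(\varepsilon/k)$.

A nonlinear map could try to compensate for a change of length by bending the segment. We show that it cannot. The argument may be viewed as a finite, quantitative relative of the fact that bounded composition operators on Fock space come from affine maps [4].

### 5.1 Rigidity of Curves

Let $\gamma(t)=\sum_{j=1}^ka_jt^j$ be a polynomial curve in $\mathbb R^k$, and write $\Phi(t)=\varphi(\gamma(t))=\sum_{j\ge0}\Phi_jt^j$. Let $\varphi_j$ be the corresponding coefficients for a straight line of unit speed. We allow complex arguments. A dot then denotes the complex *bilinear* extension of the inner product, and $|\cdot|$ the Hermitian norm.

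We have $|\varphi_j|^2=(2j-1)!!/(j!)^2\le2^j/j!$. By the Cauchy-Schwarz inequality,
$$\sum_{j\ge1}|\varphi_j|R^j\le e^{2R^2}\quad\text{for all }R>0.\tag{6}$$

► **Lemma 14.** *For each $k$, there is a set $\mathcal B\subset\mathbb R^k$ of at most $3k^2$ nonzero vectors, containing the standard basis, with the following property. If $0<\varepsilon\le1/20$ and*
$$\bigg|\,\Big|\sum_{j=1}^kb_j\Phi_j\Big|^2-\Big|\sum_{j=1}^kb_j\varphi_j\Big|^2\bigg|\le\varepsilon\Big|\sum_{j=1}^kb_j\varphi_j\Big|^2\quad\text{for all }b\in\mathcal B,\tag{7}$$
*then $\big||a_1|^2-1\big|\le C_0\varepsilon/k$, where $C_0\ge1$ is an absolute constant.*

**Proof.** For $k=1$, take $\mathcal B=\{e_1\}$ and note that $|\Phi_1|=|a_1|$. For $k\ge2$, let $\mathcal B$ consist of the nonzero vectors among the following:

1. the vectors $e_j$, and the vectors $e_i/|\varphi_i|\pm e_j/|\varphi_j|$ for $i<j$;
2. the vectors $(\operatorname{Im}z^j)_{j=1}^k$ for $z\in Z$, where $Z$ consists of $k+1$ equally spaced points on each of the circles $|z|^2=c_0k$ and $|z|^2=c_0k/2$.

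There are at most $k^2+2k+2\le3k^2$ of them. The absolute constant $c_0$ is fixed at the end of Step 2. Steps 1 and 2 use only the first family.

For a power series $g$ in one or two variables, let $[g]$ be its truncation to total degree at most $k$. Let $\langle g\rangle_R$ be the sum of the norms of its coefficients, with weight $R^j$ in degree $j$. This norm is submultiplicative. For $0<\theta\le1$,
$$[g]=0\ \Longrightarrow\ |g|\le\theta^{k+1}\langle g\rangle_R\quad\text{when all variables have modulus at most }\theta R.\tag{8}$$

**Step 1: the curve is bounded on a disc of radius $c\sqrt k$.** Put $\Psi=[\Phi]$. By (6) and (7), $\langle\Psi\rangle_{\sqrt k}\le2e^{2k}$.

Let $A$ be the lowering operator, which multiplies the component of order $j$ by $\sqrt j$ and splits off its first tensor factor. It satisfies $A\varphi(x)=x\otimes\varphi(x)$. Since $\gamma(0)=0$, the coefficients of $\Psi$ have only components of order at most $k$. On these components, $A$ has norm at most $\sqrt k$.

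From $A\Phi=\gamma\otimes\Phi$ and $\Phi\cdot\Phi=1$, we get
$$\gamma=[A\Psi\cdot\Psi],\qquad A\Psi=[\gamma\otimes\Psi],\qquad[\Psi\cdot\Psi]=1.$$
The first identity gives $\langle\gamma\rangle_{\sqrt k}\le4\sqrt k\,e^{4k}$. Apply (8) with $\theta=e^{-6}$ to the terms discarded in the other two identities. For $|z|\le e^{-6}\sqrt k$, we obtain
$$|\gamma(z)|\,|\Psi(z)|\le\sqrt k\,|\Psi(z)|+8e^{-6}\sqrt k,\qquad|\Psi(z)|^2\ge1-4e^{-6}.$$
So $|\gamma(z)|\le2\sqrt k$ on this disc. From now on, let $R=\frac12e^{-6}\sqrt k$. Cauchy's estimates give $\langle\gamma\rangle_R\le2\sqrt k$.

**Step 2: comparing the kernels.** Put
$$K_0(z,w)=e^{-(z-w)^2/2},\qquad Q(z,w)=(\gamma(z)-\gamma(w))\cdot(\gamma(z)-\gamma(w))-(z-w)^2.$$
Then $K_1(z,w):=\Phi(z)\cdot\Phi(w)=K_0e^{-Q/2}$. By Step 1, $\langle Q\rangle_R\le17k$. Also $\langle K_0^{\pm1}\rangle_R\le e^{2R^2}$. Define
$$s_{ij}=\Phi_i\cdot\Phi_j-\varphi_i\cdot\varphi_j,\qquad S(z,w)=\sum_{0\le i,j\le k}s_{ij}z^iw^j,$$
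so that $[S]=[K_1-K_0]$.

By (7) and polarization, $|s_{ij}|\le\varepsilon|\varphi_i||\varphi_j|$ for $1\le i,j\le k$. Both kernels equal $1$ when $z=w$, so $\sum_{i+j=l}s_{ij}=0$ for every $l$. This gives $s_{00}=0$, and bounds $s_{0l}=s_{l0}$ in terms of the other coefficients of degree $l$. With (6), we get $\langle S\rangle_R\le2\varepsilon e^{4R^2}$.

The operator $\mathcal D=z\partial_z+w\partial_w$ multiplies each monomial by its degree, and
$$\mathcal DQ=-2e^{Q/2}\,\mathcal D\big((K_1-K_0)/K_0\big).$$
Let $q=[Q]$, which has no constant term. Truncating this identity gives
$$\langle q\rangle_R\le2e^{17k/2}\,k\,e^{2R^2}\langle S\rangle_R\le\varepsilon C^k.$$

Put $K_2=K_0e^{-q/2}$, so that $[K_2]=[K_1]$. Since also $\langle q\rangle_R\le17k$,
$$\langle K_2-K_0\rangle_R\le e^{2R^2}e^{17k/2}\langle q\rangle_R\le\varepsilon C^k.$$
Thus $K_2-K_0-S$ has zero truncation and norm at most $\varepsilon C^k$. By (8), there is an absolute constant $c_0$, with $0<c_0\le e^{-12}/4$, such that
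$$|K_2-K_0-S|\le\varepsilon\quad\text{whenever }|z|^2,|w|^2\le c_0k.\tag{9}$$

**Step 3: averaging over circles.** Let $z\in Z$ and $b_j=\operatorname{Im}z^j$. Since $q(z,z)=0$, inequality (9) gives $|S(z,z)|\le\varepsilon$. By symmetry of the $s_{ij}$,
$$\sum_{i,j}s_{ij}b_ib_j=\tfrac12\big(S(z,\bar z)-\operatorname{Re}S(z,z)\big).$$

The series $\sum_{j\ge0}\varphi_jz^j$ has squared norm $K_0(z,\bar z)=e^{2(\operatorname{Im}z)^2}\ge1$. By (6) and (8), its tail beyond degree $k$ has norm at most $1$. Hence $|\sum_{j\le k}b_j\varphi_j|^2\le4K_0(z,\bar z)$. Now (7) gives $|S(z,\bar z)|\le9\varepsilon K_0(z,\bar z)$, and (9) gives
$$|e^{-q(z,\bar z)/2}-1|\le10\varepsilon\le\tfrac12.$$
The number $q(z,\bar z)$ is real, so $|q(z,\bar z)|\le40\varepsilon$.

Average $q(z,\bar z)$ over the $k+1$ points of $Z$ on a circle $|z|^2=s$. Only the monomials $z^j\bar z^j$ survive, and the average equals $-2sU(s)$, where
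$$U(s)=|a_1|^2-1+\sum_{2\le j\le k/2}|a_j|^2s^{j-1}.$$
So $|U(s)|\le20\varepsilon/s$ at $s_0=c_0k$ and at $s_0/2$. The function $U$ is nondecreasing and convex on $[0,\infty)$. Therefore
$$-\frac{100\varepsilon}{s_0}\le2U(s_0/2)-U(s_0)\le U(0)\le U(s_0)\le\frac{20\varepsilon}{s_0}.$$
Since $U(0)=|a_1|^2-1$, the lemma follows. ◀

### 5.2 Proof of Theorem 3

We now replace derivatives by finite differences. For $h>0$, consider the nodes $0,h,\dots,kh$. Let $\lambda_j^h$ be the signed measure on the nodes for which $\int g\,d\lambda_j^h$ is the coefficient of $t^j$ in the interpolation polynomial of $g$.

For $b\in\mathcal B$, the measure $\lambda_b^h=\sum_{j=1}^kb_j\lambda_j^h$ is nonzero and has total mass zero. It is therefore a positive multiple of $\mu_b^h-\nu_b^h$, for two probability measures with disjoint supports. There are $k+1$ nodes, so both measures are $k$-atomic.

► **Lemma 15.** *Let $0<\varepsilon\le1/20$. There is $h_0=h_0(k,\varepsilon)>0$ such that the following holds for $0<h<h_0$. If a map $f$ from the nodes to a Euclidean space preserves $D_K^2(\mu_b^h,\nu_b^h)$ up to $1\pm\varepsilon$ for every $b\in\mathcal B$, then*
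$$\left|\frac{|f(kh)-f(0)|^2}{(kh)^2}-1\right|\le\frac{2C_0\varepsilon}k.$$

**Proof.** Suppose there are counterexamples $f_h$ along a sequence $h\to0$. After applying isometries, we may assume that $f_h(0)=0$ and that $f_h$ takes values in $\mathbb R^k$.

We use two consequences of Cauchy's formula for divided differences, valid for functions analytic on a fixed disc around $0$. If the functions are uniformly bounded, their interpolation polynomials have bounded coefficients as $h\to0$. If they converge uniformly, these polynomials converge to the Taylor polynomial of the limit. In particular, $\|\lambda_b^h\|_K\to|\sum_jb_j\varphi_j|$.

Let $\Psi_h$ be the polynomial interpolating $\varphi\circ f_h$. Its constant coefficient is $\varphi(0)$. For $j\ge1$, its $j$-th coefficient has norm $\|f_h\lambda_j^h\|_K$, which is bounded because $e_j\in\mathcal B$.

Let $g_h$ and $v_h$ be the components of $\Psi_h$ of orders $0$ and $1$. They have bounded coefficients, and $g_h(0)=1$. Hence $v_h/g_h$ is analytic and uniformly bounded on a fixed disc. It agrees with $f_h$ on the nodes, so the polynomials $\gamma_h$ interpolating $f_h$ have bounded coefficients. Along a subsequence, $\gamma_h\to\gamma=\sum_{j=1}^ka_jt^j$.

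Since $\Psi_h$ also interpolates $\varphi\circ\gamma_h$, it converges to $[\varphi\circ\gamma]$. Passing to the limit in the hypothesis shows that $\gamma$ satisfies (7). But $|f_h(kh)|/(kh)\to|a_1|$, so $\big||a_1|^2-1\big|\ge2C_0\varepsilon/k$. This contradicts Lemma 14. ◀

**Proof of Theorem 3.** Put $\varepsilon'=2C_0\varepsilon/k$ and $n=\lfloor\sqrt{N/3}/k\rfloor$. For small $\varepsilon_0$, we have $\varepsilon'<1$, and $N\ge\varepsilon_0^{-10}$ is large. Since $k/\varepsilon\le N^{0.1}$, we have $n\ge N^{0.4}/2$ and $\varepsilon'\ge N^{-0.1}$. So Lemma 6 applies to $n$ and $\varepsilon'$, and $\varepsilon'^2n\ge N^{0.2}/2$.

Scale the point set of Lemma 6 so that its diameter is less than $kh_0$. On the segment between each pair of its points, place $k+1$ equally spaced nodes, together with the measures $\mu_b^h,\nu_b^h$ for $b\in\mathcal B$. This gives at most $6k^2\binom n2\le N$ measures.

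By Lemma 15, a map satisfying (1) preserves all squared distances among the $n$ points up to $1\pm\varepsilon'$. Lemma 6 then gives
$$d\ge c\,\varepsilon'^{-2}\log(\varepsilon'^2n)\ge c\,k^2\varepsilon^{-2}\log N.\qquad◀$$

## 6 Future Work

Three questions remain open.

**All $k$-subsets at once.** For the uniform measures on all $k$-subsets of $n$ points, Theorem 2 gives dimension $O(k^3\varepsilon^{-2}\log(en/k))$. These measures share their atoms, so the union bound may be wasteful. Does $O(k^2\varepsilon^{-2}\log n)$ suffice?

**Rough kernels.** The upper bound covers the Laplace kernel, but the lower bound uses the analyticity of the Gaussian. How does the optimal dependence on $k$ vary with the smoothness of the kernel?

**Persistence diagrams.** The optimality in Corollary 4 concerns the radii of individual simplices. We do not know the optimal dimension when only the persistence diagram has to be preserved.
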